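# Dimension-Free Ensemble Bounds on the Expected Information Gain for Gradient-Free Sequential Experimental Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Expected Information Gain (EIG) of a Bayesian experiment with Gaussian prior is bounded from both sides by an inverse problem posed on the span of $J$ prior samples. If $\mathcal U_J$ is the information gained in that problem, then $\mathbb E\,\mathcal U_J\le \mathrm{EIG}\le\mathbb E\,\Psi_J(\mathcal U_J)$ for an explicit function $\Psi_J(s)\approx\frac J2(e^{2s/J}-1)$. This holds in every parameter dimension, for every measurable forward map and for every sequential design policy. We also determine the worst-case loss: of $K$ nats of information, the ensemble retains at least $\frac J2\log(1+2K/J)$, up to a remainder of order $K\log K/J$. An ensemble of size $O(K/\varepsilon)$ therefore gives relative accuracy $\varepsilon$. A linear model attains these estimates asymptotically, and in that model no gradient-informed projection of the same dimension does better.

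**Key words.** optimal experimental design, Bayesian inverse problems, ensemble methods, dimension reduction, entropy inequalities

**AMS subject classifications.** 62K05, 62F15, 65C05, 94A17

## 1. Introduction

Bayesian Optimal Experimental Design (BOED) ranks experiments by the information they are expected to provide about an unknown parameter. For models based on partial differential equations (PDEs), the parameter dimension $d$ is large, and the solver often supplies neither gradients nor adjoints. Ensemble methods are attractive here because they need only forward evaluations.

Gruhlke, Hanu, Schillings and Wacker [11] proposed an ensemble framework for sequential BOED that encloses the EIG between an upper and a lower bound. Two difficulties remain for large nonlinear problems. The convergence theory of the underlying sampler requires more than $d+1$ particles. Moreover, the bounds use Gaussian approximations, whose accuracy is established only in near-linear or small-noise regimes.

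This raises a basic question: what can an ensemble of size $J\ll d$ reveal about the EIG of an arbitrary nonlinear model? We show that the required size is governed by the amount of information in the experiment. The dimension, the smoothness of the forward map and the spectrum of the prior play no further role.

### 1.1. Literature overview

We refer to [13, 23] for surveys of BOED. Variational bounds on the EIG [1, 5] are as accurate as the chosen family of densities. Doumbouya, Vidard and Zahm [3] recently obtained two-sided bounds from dimensional logarithmic Sobolev inequalities, with a gap controlled by the nonlinearity of the model.

Prior contrastive estimation [6, 7] needs no such structure. It compares the parameter that generated the data with $J-1$ further prior samples. The resulting lower bound never exceeds $\log J$, so it needs exponentially many samples for informative experiments; see also [20].

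Certified dimension reduction [25] has been applied to the EIG [19] and to sequential design [2]. It uses gradients, and its error bounds depend on the spectral tail of a diagnostic matrix. A gradient-free construction based on estimated posterior covariances appears in [22]. Ensemble Kalman inversion instead remains in the span of its initial particles [14]. The affine-invariant Langevin sampler ALDI [9] shares this property, which explains its ensemble size requirement.

The substitution $u=U\xi$, with a Gaussian matrix $U$ and a unit vector $\xi$, is known. Ghazi, Kamath and Raghavendra [10] use it to reduce the dimension of polynomials on Gaussian space, and the case $J=2$ underlies elliptical slice sampling [21]. Klartag and Regev [16] studied when a random subspace preserves the measure of a set up to a factor close to one; see Wang [24] for tight bounds on the associated communication problem. Our estimates also cover information of order $J$, where such pointwise accuracy fails.

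The proofs use Föllmer's representation of entropy by a Brownian drift [4, 18], together with the filtering viewpoint on Gaussian channels with feedback [15]. To our knowledge, the upper bound and the sharp loss formula below are new.

### 1.2. Main ideas and contributions of the paper

We take the samples used in contrastive estimation, but perform inference over all their linear combinations with unit coefficient vector. Algorithm 1 summarizes the procedure.

> **Algorithm 1. Ensemble bounds on the EIG**
>
> 1. Draw $u^{(1)},\dots,u^{(J)}$ from the prior and simulate the experiment with parameter $u^{(1)}$.
> 2. Compute the information gain $\mathcal U_J$ for the ensemble weights, defined in (2.3).
> 3. Average $\mathcal U_J$ and $\Psi_J(\mathcal U_J)$ over independent repetitions.
> 4. If the two averages are too far apart, increase $J$.

The mechanism is as follows. Information is lost when it concerns the ensemble itself and not the weights. If the ensemble is revealed gradually, this loss can be rapid only after the weights have concentrated near an axis. Such concentration is possible only if much has already been learned about the weights.

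The contributions are:

- *Two-sided bounds for arbitrary forward maps.* Theorem 3.1 bounds the full EIG using only the $J$-dimensional problem. It contains no unknown constant.
- *The worst-case information loss.* Theorem 4.1 gives the loss with its sharp leading term. Theorem 6.1 shows that model-dependent subspaces cannot improve it in general.
- *Sequential guarantees.* We obtain bounds for each design step, and we show that maximizing the lower bound yields a nearly optimal adaptive policy.

These results control the error of restricting to the ensemble. The integrals in step 2 must still be computed, and we do not bound that cost or the bias of a particular sampler.

Section 2 introduces the setting. Sections 3 and 4 state the main estimates, and Section 5 applies them to design. Section 6 gives examples and Section 7 concludes. The longer proofs are in Appendix A.

### 1.3. Notation

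We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|z\|_\Gamma^2=\langle z,\Gamma^{-1}z\rangle$ and $z_+=\max(z,0)$. The uniform probability measure on the unit sphere of $\mathbb R^J$ is $\sigma$. Throughout, $J\ge2$, and $C$ denotes a universal constant that may change between lines. For $r>0$ and $x\ge0$, put
$$\varphi_r(x)=\frac r2\log\Big(1+\frac{2x}r\Big).$$

## 2. Sequential Bayesian optimal experimental design

Let $u\sim\mu_0=\mathcal N(m_0,\Sigma_0)$ on $\mathbb R^d$, with $\Sigma_0$ positive definite. We observe
$$y_n=G_n(u,p_n)+\eta_n\in\mathbb R^k,\qquad n=1,\dots,N,\tag{2.1}$$
where the $\eta_n\sim\mathcal N(0,\Gamma)$ are independent of each other and of $u$, and $\Gamma$ is positive definite. The maps $G_n$ are only assumed measurable.

A *policy* $\tau$ selects $p_n$ as a measurable function of $y_1,\dots,y_{n-1}$. Batch designs are a special case. We write $\ell(y\mid u)$ for the likelihood of $y=(y_1,\dots,y_N)$ under $\tau$, and $\pi_y$ for the marginal density of $y$.

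### 2.1. Utility function

The posterior has the bounded density $f_y=\ell(y\mid\cdot)/\pi_y(y)$ with respect to $\mu_0$. The pointwise information and the EIG are
$$\iota=\log f_y(u),\qquad \mathrm{EIG}(\tau)=\mathbb E\,\iota=\mathbb E\,D_{\rm KL}(f_y\mu_0\,\|\,\mu_0).$$
For another prior $\mu$ we write $\mathrm{EIG}(\tau,\mu)$, and for a single experiment we write $\mathrm{EIG}(p,\mu)$.

### 2.2. The ensemble model

Given $u^{(1)},\dots,u^{(J)}$, let $U\in\mathbb R^{d\times J}$ have columns $u^{(j)}-m_0$. The *ensemble prior* $\mu_U$ is the law of $m_0+U\xi$ with $\xi\sim\sigma$. For a bounded probability density $f$ with respect to $\mu_0$, define
$$Z_f(U)=\int f(m_0+U\xi)\,\sigma(\mathrm d\xi),\qquad S_f(U)=D_{\rm KL}\Big(\frac{f(m_0+U\,\cdot)}{Z_f(U)}\,\sigma\,\Big\|\,\sigma\Big),\tag{2.2}$$
with $S_f=0$ where $Z_f=0$.

Now draw the $u^{(j)}$ independently from $\mu_0$ and generate $y$ from $u^{(1)}$. The *ensemble utility* is
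$$\mathcal U_J=S_{f_y}(U).\tag{2.3}$$
The factor $\pi_y(y)$ cancels in (2.3), so only the likelihood on the ensemble span is needed.

If the $u^{(j)}$ are independent prior samples, then $UO$ has the law of $U$ for every orthogonal matrix $O$. Averaging over Haar-distributed $O$ gives
$$\mathbb E[f(u^{(1)})g(U)]=\mathbb E[Z_f(U)g(U)]\tag{2.4}$$
for every nonnegative $g$ that is invariant under $U\mapsto UO$. Hence the law of $(y,\mathcal U_J)$ is unchanged if $y$ is generated from $m_0+U\xi$ with an independent $\xi\sim\sigma$. In particular,
$$\mathbb E\,\mathcal U_J=\mathbb E\,\mathrm{EIG}(\tau,\mu_U).\tag{2.5}$$

**Remark 2.1.** Writing $\xi=w/|w|$ turns the ensemble model into an inverse problem with prior $w\sim\mathcal N(0,I_J)$. The methods of [11] can then be run with $J$ in place of $d$. A finite-difference gradient in $w$ takes $J+1$ likelihood evaluations.

## 3. Two-sided ensemble bounds on the EIG

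The map $\varphi_J-\varphi_1$ is an increasing bijection of $[0,\infty)$. We define $\Psi_J$ by
$$\Psi_J\big(\varphi_J(x)-\varphi_1(x)\big)=x-\varphi_1(x),\qquad x\ge0.\tag{3.1}$$
Differentiation gives
$$\Psi_J'\big(\varphi_J(x)-\varphi_1(x)\big)=\frac{J+2x}{J-1}.\tag{3.2}$$
Thus $\Psi_J$ is increasing, convex and $C^1$, with $\Psi_J(0)=0$. Lemma A.1 gives the closed-form bound
$$\Psi_J(s)\le(eJ)^{1/(J-1)}\,\frac{J-1}2\,\big(e^{2s/(J-1)}-1\big).\tag{3.3}$$

**Theorem 3.1.** *Let $f$ be a bounded probability density with respect to $\mu_0$. Let $u^{(1)}\sim f\mu_0$ and $u^{(2)},\dots,u^{(J)}\sim\mu_0$ be independent. Then*
$$\mathbb E\,S_f(U)\le D_{\rm KL}(f\mu_0\,\|\,\mu_0)\le\mathbb E\,\Psi_J(S_f(U)).\tag{3.4}$$
*Consequently, for every model (2.1) and every policy $\tau$,*
$$\mathrm{EIG}_J^{\rm LB}(\tau):=\mathbb E\,\mathcal U_J\ \le\ \mathrm{EIG}(\tau)\ \le\ \mathbb E\,\Psi_J(\mathcal U_J)=:\mathrm{EIG}_J^{\rm UB}(\tau).\tag{3.5}$$

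*Proof.* See Appendix A.2. ∎

The lower bound follows from Jensen's inequality. The main assertion is the upper bound, which limits the information that the ensemble can miss. The correction is moderate at practical ensemble sizes: $\Psi_{100}(15)<18.2$ and $\Psi_{1000}(15)<15.3$.

**Remark 3.2.** With all $u^{(j)}$ drawn from the prior, put $\Delta(f)=\mathbb E[Z_f\log Z_f]$. By (2.2) and (2.4), the gap in the first inequality of (3.4) equals $\Delta(f)$. When the EIG is finite, it follows that
$$\mathrm{EIG}-\mathrm{EIG}_J^{\rm LB}=\mathbb E\,\Delta(f_y).\tag{3.6}$$
The gap of the contrastive bound [6, 7] has the same form, with $Z_f$ replaced by $J^{-1}\sum_jf(u^{(j)})$. Averaging this sum over rotations of $U$ gives $Z_f$. By Jensen's inequality, our lower bound is therefore at least the contrastive one.

**Remark 3.3.** Theorems 3.1 and 4.1 use the noise model only through the boundedness of $\ell(y\mid\cdot)$. They also apply, in the Gaussian coordinates, to priors given as a measurable image of a Gaussian measure.

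## 4. Choice of the ensemble size

We first quantify the loss in the lower bound.

**Theorem 4.1.** *For every model (2.1) and every policy with finite EIG,*
$$\mathrm{EIG}(\tau)-\mathrm{EIG}_J^{\rm LB}(\tau)\le \mathcal R_J(\tau):=\mathbb E\big[\iota_+-\varphi_J(\iota_+)\big]+\frac CJ\,\mathbb E\big[(1+\iota_+)\log(2+\iota_+)\big].\tag{4.1}$$

*Proof.* See Appendix A.3. ∎

If $\iota$ is concentrated near $K$, the ensemble thus retains about $\varphi_J(K)$ nats or more. Since $x-\varphi_J(x)\le x^2/J$, we also have
$$\mathcal R_J\le C(1+\mathbb E\,\iota_+^2)/J.$$
The next result shows that the upper bound tightens at the same ensemble size.

**Proposition 4.2.** *Let $\kappa\ge1$ satisfy $\mathbb E\,e^{\iota/\kappa}\le e$. If $J\ge8\kappa+1$, then*
$$\mathrm{EIG}_J^{\rm UB}(\tau)-\mathrm{EIG}_J^{\rm LB}(\tau)\le C\kappa^2/J.\tag{4.2}$$
*Suppose that $\|G_n(u,p)\|_\Gamma\le g(u)$ for all $n,u,p$, and that $\int g^2\,\mathrm d\mu_0\le R^2$. Then the choice*
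$$\kappa=CNk\log(2+R)\tag{4.3}$$
*is admissible for every policy.*

*Proof.* See Appendix A.4. ∎

For $0<\varepsilon\le1$, an ensemble of size $C\kappa/\varepsilon$ therefore gives a gap of at most $\varepsilon\kappa$. By (4.3), this size grows only logarithmically as the noise decreases. Absolute accuracy $\varepsilon$ is obtained with size $C\kappa^2/\varepsilon$.

## 5. Sequential design with ensemble bounds

### 5.1. Bounds at each design step

Fix the observations up to time $n$, and let $\mu_n=f_n\mu_0$ be the posterior. Draw $u^{(1)}\sim\mu_n$ and $u^{(2)},\dots,u^{(J)}\sim\mu_0$ independently. For a candidate design $p$, simulate $y_{n+1}$ from $u^{(1)}$, and let $f_{n+1}\mu_0$ be the resulting posterior.

**Corollary 5.1.** *For every history and every design $p$,*
$$\mathbb E\big[S_{f_{n+1}}(U)-S_{f_n}(U)\big]\le\mathrm{EIG}(p,\mu_n)\le\mathbb E\big[\Psi_J(S_{f_{n+1}}(U))-S_{f_n}(U)\big].$$

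*Proof.* Bayes' formula gives
$$\mathrm{EIG}(p,\mu_n)=\mathbb E\,D_{\rm KL}(f_{n+1}\mu_0\|\mu_0)-D_{\rm KL}(f_n\mu_0\|\mu_0).$$
Given $y_{n+1}$, the sample $u^{(1)}$ has law $f_{n+1}\mu_0$. Applying (3.4) to both terms proves the upper bound.

For the lower bound we may assume that the EIG is finite. The gap is then $\mathbb E\,\Delta(f_{n+1})-\Delta(f_n)$. It is nonnegative because $\Delta$ is convex and $\mathbb E f_{n+1}=f_n$. ∎

No Gaussian approximation of $\mu_n$ is involved. The width of these bounds depends on the total information gathered up to time $n+1$.

### 5.2. Optimization over policies

**Corollary 5.2.** *Let $\mathcal T$ be any class of policies with finite EIG, and let $\hat\tau$ maximize $\mathrm{EIG}_J^{\rm LB}$ over $\mathcal T$ up to an error $\delta$. Then*
$$\mathrm{EIG}(\hat\tau)\ge\mathrm{EIG}(\tau)-\mathcal R_J(\tau)-\delta\qquad\text{for all }\tau\in\mathcal T.$$

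*Proof.* By (3.5), $\mathrm{EIG}(\hat\tau)\ge\mathrm{EIG}_J^{\rm LB}(\hat\tau)\ge\mathrm{EIG}_J^{\rm LB}(\tau)-\delta$. Now apply (4.1). ∎

Under the moment condition of Proposition 4.2, $\mathcal T$ may contain all adaptive policies, including non-myopic ones. The size of the design space does not enter.

The criterion in Corollary 5.2 averages over ensembles. If a single ensemble is kept throughout the optimization, the extra error is at most that of single-loop Monte Carlo. To state this, put $D_\tau(u)=D_{\rm KL}(\ell(\cdot\mid u)\|\pi_y)$, so that $\int D_\tau\,\mathrm d\mu_0=\mathrm{EIG}(\tau)$.

**Corollary 5.3.** *Let $\mathcal T$ be a finite class of policies with finite EIG. Draw one prior ensemble, and let $\hat\tau$ maximize $\mathrm{EIG}(\tau,\mu_U)$ over $\mathcal T$. Then*
$$\mathbb E\,\mathrm{EIG}(\hat\tau)\ge\max_{\tau\in\mathcal T}\big[\mathrm{EIG}(\tau)-\mathcal R_J(\tau)\big]-\mathbb E\max_{\tau\in\mathcal T}\Big[\frac1J\sum_{j=1}^JD_\tau(u^{(j)})-\mathrm{EIG}(\tau)\Big].$$

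*Proof.* Use $\pi_y$ in place of the data marginal under $\mu_U$. Nonnegativity of relative entropy gives
$$\mathrm{EIG}(\tau,\mu_U)\le\int D_\tau\,\mathrm d\mu_U=\mathbb E_O\,\frac1J\sum_jD_\tau(m_0+UOe_j),$$
where $O$ is Haar distributed and the $e_j$ are the coordinate vectors. Since $UO$ has the law of $U$, Jensen's inequality bounds $\mathbb E[\mathrm{EIG}(\hat\tau,\mu_U)-\mathrm{EIG}(\hat\tau)]$ by the last expectation in the statement.

By (2.5), $\mathbb E\,\mathrm{EIG}(\hat\tau,\mu_U)\ge\max_\tau\mathrm{EIG}_J^{\rm LB}(\tau)$. The claim now follows from (4.1). ∎

## 6. Examples

### 6.1. Linear Gaussian case

The worst case among all nonlinear models is asymptotically attained by a linear one. Take $N=1$, $k=d\ge J$, $K\ge1$ and
$$\mu_0=\mathcal N(0,I_d),\qquad\Gamma=I_d,\qquad G(u)=\sqrt{2K/d}\;u.\tag{6.1}$$

**Theorem 6.1.** *The following statements hold for the model (6.1).*

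1. *We have $K-K^2/d\le\mathrm{EIG}\le K$ and $\mathcal R_J\le K-\varphi_J(K)+CK\log(2+K)/J$.*
2. *Let $\mu'$ be any random probability measure supported on an affine subspace of dimension at most $J$, with $\mathbb E\operatorname{trace}\operatorname{Cov}(\mu')\le d$. Then the EIG under the prior $\mu'$ has expectation at most $\varphi_J(K)$.*
3. *Fix $\rho>0$ and let $K=\rho J/2$. As $J\to\infty$ and $d/J\to\infty$,*
$$\frac{\mathrm{EIG}_J^{\rm LB}}{\mathrm{EIG}}\to\frac{\log(1+\rho)}\rho,\qquad\frac{\mathrm{EIG}_J^{\rm UB}}{\mathrm{EIG}}\to1.$$

*Proof.* See Appendix A.5. ∎

Statement 2 covers $\mu_U$ and every orthogonal projection of the prior onto $J$ dimensions, however the subspace is chosen. Statement 3 shows that (4.1) and the upper bound in (3.5) are asymptotically exact at every ratio $K/J$.

### 6.2. Weak quadratic example

Let $d=k=N=1$, $\mu_0=\mathcal N(0,1)$, $\Gamma=1$ and $G(u)=\delta u^2$. For an input of finite variance, the EIG is asymptotic to half the signal variance as the signal amplitude tends to zero [12]. Hence $\mathrm{EIG}=\delta^2(1+o(1))$ as $\delta\to0$.

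The Gaussian maximum-entropy bound and the law of total variance give
$$\mathrm{EIG}_J^{\rm LB}\le\frac{\delta^2}2\,\mathbb E\operatorname{Var}_\sigma\big((U\xi)^2\big)=\frac{\delta^2}2\big(2-\operatorname{Var}(|U|^2/J)\big)=\delta^2\,\frac{J-1}J.$$
The correction factor $\Psi_J'(0)=J/(J-1)$ is thus needed for every $J$, even in weakly informative experiments.

### 6.3. 1D heat equation

Consider the heat equation of [11], with log-Gaussian diffusivity, zero initial and boundary values, and a design-dependent source bounded by $F_0$. By the maximum principle, the solution up to time $T$ is bounded by $TF_0$ for every diffusivity.

For $k$ point observations per step and $\Gamma=\gamma^2I_k$, Proposition 4.2 applies with $R=\sqrt k\,TF_0/\gamma$. The resulting ensemble size does not depend on the number of modes in the diffusivity, on their decay or on their amplitude. In particular, it covers strongly nonlinear versions of this problem.

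## 7. Conclusions

The span of $J$ prior samples yields upper and lower bounds on the EIG of any model (2.1). Relative accuracy requires an ensemble size proportional to the information in the experiment, and the worst-case loss is described by $\varphi_J$.

It remains to combine these estimates with error bounds for samplers on the ensemble span. That step will need assumptions on the forward map, whereas the reduction itself does not.

## Appendix A. Proofs

After an affine change of variables, we may assume that $\mu_0=\mathcal N(0,I_d)$ and $\Gamma=I_k$.

### A.1. Entropy and concentration of the weights

**Lemma A.1.** *Let $\pi$ be a probability measure on the unit sphere with $S=D_{\rm KL}(\pi\|\sigma)<\infty$. Let $\lambda$ be the largest eigenvalue of $M=\int\xi\xi^\top\mathrm d\pi$. Then*
$$(1-\lambda)\Psi_J'(S)\ge1.\tag{A.1}$$
*Moreover, let $s\ge0$ and $\varepsilon\in(0,1)$ with $a:=(J-1-\varepsilon J)/2>0$. Then*
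$$\Psi_J'(s)\le(eJ)^{1/(J-1)}e^{2s/(J-1)},\qquad\Psi_J'(s)\le\varepsilon^{-1/(2a)}e^{s/a}.\tag{A.2}$$

*Proof.* Let $\xi\sim\pi$, and let $r$ be the norm of an independent standard Gaussian vector in $\mathbb R^J$. The law of $r\xi$ has relative entropy $S$ with respect to $\mathcal N(0,I_J)$. Its second moment matrix is $JM$, which has trace $J$. Its differential entropy $h$ therefore satisfies
$$S=\tfrac J2\log(2\pi e)-h,\qquad h\le\tfrac12\log\det(2\pi e\,JM).$$
Hence $S\ge-\frac12\log\det(JM)$, and in particular $1/J\le\lambda<1$.

Write $\lambda=(1+2z)/(J+2z)$ with $z\ge0$. The arithmetic-geometric mean inequality for the other eigenvalues gives
$$\det(JM)\le J\lambda\Big(\frac{J(1-\lambda)}{J-1}\Big)^{J-1}=(1+2z)\Big(1+\frac{2z}J\Big)^{-J}.$$
Thus $S\ge\varphi_J(z)-\varphi_1(z)$. By (3.2) and convexity, $\Psi_J'(S)\ge(J+2z)/(J-1)=1/(1-\lambda)$. This is (A.1).

Next write $s=\varphi_J(x)-\varphi_1(x)$ and $b=(1+2x)/(J+2x)=1-1/\Psi_J'(s)$. Then
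$$(J-1)\log\Psi_J'(s)=2s+\log(Jb)+(J-1)\log\tfrac J{J-1}\le2s+1+\log(Jb).$$
Using $b\le1$ gives the first bound in (A.2), and integrating that bound gives (3.3). For the second, use $1+\log(Jb)\le\varepsilon Jb+\log(1/\varepsilon)$ and $b\le\log\Psi_J'(s)$. ∎

### A.2. Proof of Theorem 3.1

Since $\mathbb EZ_f=1$, Jensen's inequality gives $\Delta(f)\ge0$. By Remark 3.2, this is the lower bound in (3.4). For the upper bound, assume first that $f$ is also bounded away from zero.

*Step 1: revealing the ensemble.* Let $(W_t)_{0\le t\le1}$ be a $d\times J$ matrix of independent Brownian motions under $\mathbb P$. Put
$$f_t(x)=\int f(x+\sqrt{1-t}\,z)\,\mu_0(\mathrm dz),\qquad M_t(\xi)=f_t(W_t\xi),\qquad v_t(\xi)=\nabla\log f_t(W_t\xi).$$
We work on $[0,T]$ with $T<1$. There $\log M_t$ and $v_t$ are uniformly bounded. All stochastic integrals below are therefore martingales, and they commute with integration over $\xi$.

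For each unit vector $\xi$, the process $W_t\xi$ is a standard Brownian motion. Hence $M_0=1$ and $\mathrm dM_t=M_t\langle v_t\xi^\top,\mathrm dW_t\rangle$. Define
$$Z_t=\int M_t\,\mathrm d\sigma,\qquad\pi_t=\frac{M_t\sigma}{Z_t},\qquad H_t=\int\log M_t\,\mathrm d\pi_t,\qquad S_t=H_t-\log Z_t,$$
$$B_t=\int v_t\xi^\top\mathrm d\pi_t,\qquad V_t=\int|v_t|^2\,\mathrm d\pi_t.$$
Note that $S_t=D_{\rm KL}(\pi_t\|\sigma)\ge0$ and $S_0=H_0=0$.

Let $\lambda_t$ be the largest eigenvalue of $\int\xi\xi^\top\mathrm d\pi_t$. For a scalar function $g$, the Cauchy–Schwarz inequality gives $|\int g\xi\,\mathrm d\pi_t|^2\le\lambda_t\int g^2\mathrm d\pi_t$. Summing over the components of $v_t$ yields
$$|B_t|^2\le\lambda_tV_t.\tag{A.3}$$

*Step 2: change of measure.* We have $\mathrm dZ_t=Z_t\langle B_t,\mathrm dW_t\rangle$. Under $\mathbb Q=Z_1\mathbb P$, Girsanov's theorem shows that $\widehat W_t=W_t-\int_0^tB_s\,\mathrm ds$ is a Brownian motion. Moreover,
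$$\mathrm d\log Z_t=\tfrac12|B_t|^2\mathrm dt+\langle B_t,\mathrm d\widehat W_t\rangle.$$

By Itô's formula, $Z_tH_t=\int M_t\log M_t\,\mathrm d\sigma$ has $\mathbb P$-drift $\frac12Z_tV_t$. Consequently $H_t$ has $\mathbb Q$-drift $\frac12V_t$. For a bounded adapted matrix process $A_t$, we may thus write
$$\mathrm dS_t=\tfrac12(V_t-|B_t|^2)\,\mathrm dt+\langle A_t,\mathrm d\widehat W_t\rangle,\qquad\mathrm dH_t=\tfrac12V_t\,\mathrm dt+\langle A_t+B_t,\mathrm d\widehat W_t\rangle.\tag{A.4}$$

*Step 3: comparison of the drifts.* Extend $\Psi_J$ linearly to a convex $C^1$ function on $\mathbb R$. The Itô–Tanaka formula [17] gives $\Psi_J(S_T)\ge\int_0^T\Psi_J'(S_t)\,\mathrm dS_t$. By (A.4), (A.3) and (A.1),
$$\mathbb E_{\mathbb Q}\Psi_J(S_T)\ge\frac12\mathbb E_{\mathbb Q}\int_0^T\Psi_J'(S_t)(1-\lambda_t)V_t\,\mathrm dt\ge\frac12\mathbb E_{\mathbb Q}\int_0^TV_t\,\mathrm dt=\mathbb E_{\mathbb Q}H_T.$$

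As $T\uparrow1$, martingale convergence gives $M_T(\xi)\to f(W_1\xi)$ almost everywhere for $\mathbb P\otimes\sigma$. By bounded convergence, the inequality holds at $T=1$. There
$$\mathbb E_{\mathbb Q}H_1=\int f\log f\,\mathrm d\mu_0,\qquad\mathbb E_{\mathbb Q}\Psi_J(S_1)=\mathbb E_{\mathbb P}\big[Z_f(W_1)\Psi_J(S_f(W_1))\big].$$
In view of (2.4), this is the upper bound in (3.4).

*Step 4: general $f$.* Apply the result to $f^\delta=(f+\delta)/(1+\delta)$, and put $\omega=Z_f/(Z_f+\delta)$. Convexity of relative entropy gives $S_{f^\delta}\le\omega S_f$. Since $\Psi_J$ is convex, increasing and vanishes at zero,
$$Z_{f^\delta}\Psi_J(S_{f^\delta})\le Z_{f^\delta}\,\omega\,\Psi_J(S_f)\le Z_f\Psi_J(S_f).$$
Letting $\delta\to0$ in $\int f^\delta\log f^\delta\,\mathrm d\mu_0$ proves (3.4).

Finally, given $y$, the sample $u^{(1)}$ in (2.3) has law $f_y\mu_0$, and the other samples remain independent prior samples. Applying (3.4) to $f_y$ and averaging over $y$ gives (3.5). ∎

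### A.3. Proof of Theorem 4.1

**Lemma A.2.** *If the probability density $f$ satisfies $f\le e^K$, then*
$$\Delta(f)\le\chi(K):=K-\varphi_J(K)+25K\log(K+4)/J.$$

*Proof.* We have $K\ge0$, so $f^\delta\le e^K$. Also $\Delta(f^\delta)\to\Delta(f)$. We may therefore assume that $f$ is bounded away from zero and use (A.4). Note that $H_t\le K$.

Choose
$$\varepsilon=\frac1{K+4},\qquad a=\frac{J-1-\varepsilon J}2\ge\frac J8,\qquad\theta=\frac a{a+1}\,\varepsilon^{1/(2a)}\le1,$$
and set
$$F_t=e^{S_t/a}\ge1,\qquad D_t=F_t+\frac\theta a(K-H_t)\ge F_t,\qquad\Phi_t=a\log D_t.$$
We omit the time index. By Itô's formula, the $\mathbb Q$-drift of $\Phi$ is
$$\frac{F(V-|B|^2)-\theta V}{2D}+\frac{FD|A|^2-|(F-\theta)A-\theta B|^2}{2aD^2}.$$
The Cauchy–Schwarz inequality and (A.3) give
$$|(F-\theta)A-\theta B|^2\le F\big((F-\theta)|A|^2+\theta|B|^2\big)\le FD|A|^2+\theta DV.$$
The drift is therefore at least
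$$\frac V{2D}\Big(F(1-\lambda)-\theta\Big(1+\frac1a\Big)\Big).$$
By (A.1) and (A.2), $F(1-\lambda)\ge\varepsilon^{1/(2a)}=\theta(1+1/a)$. Hence $\Phi$ is a bounded submartingale.

Since $\log(1+z)\le z$ and $\theta\le F_1$, we have $\Phi_1\le S_1+K-H_1=K-\log Z_1$. Therefore
$$\Delta(f)=\mathbb E_{\mathbb Q}\log Z_1\le K-\Phi_0=K-a\log(1+\theta K/a)\le K-\varphi_{2a}(K)+(1-\theta)K.$$

It remains to estimate the constants. First,
$$1-\theta\le\frac{\log(K+4)+2}{2a}\le\frac{4\log(K+4)+8}J.$$
Second, the derivative of $b\mapsto b\log(1+K/b)$ is at most $\min\{K/b,K^2/(2b^2)\}$. Since $J/2-a=(1+\varepsilon J)/2$,
$$\varphi_J(K)-\varphi_{2a}(K)\le\frac K{2a}+\frac{\varepsilon JK^2}{4a^2}\le\frac{20K}J.$$
The lemma follows because $4\log(K+4)+28\le25\log(K+4)$. ∎

*Proof of Theorem 4.1.* Fix $f=f_y$ and put $g=(\log f)_+$. For integers $j\ge0$, let
$$E_j=\{\lceil g\rceil=j\},\qquad w_j=\int_{E_j}f\,\mathrm d\mu_0,\qquad s_j=\log(1/w_j),$$
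omitting indices with $w_j=0$. The density $f\mathbf 1_{E_j}/w_j$ is bounded by $e^{j+s_j}$. Convexity of $\Delta$ and Lemma A.2 give
$$\Delta(f)\le\sum_jw_j\,\chi(j+s_j).$$

Since $0\le\chi'(x)\le C(1+x)/J$, we have on $E_j$
$$\chi(j+s_j)\le\chi(g)+\frac CJ(1+s_j)(1+j+s_j).$$
We distinguish two cases.

- If $s_j\le4\log(j+2)$, the last term is at most $C(1+g)\log(2+g)/J$.
- Otherwise $w_j\le(j+2)^{-4}$, so $w_j(1+s_j)(1+j+s_j)\le C(1+j)w_j^{3/4}\le C(j+2)^{-2}$. These indices contribute at most $C/J$ in total.

Consequently,
$$\Delta(f)\le\int\Big(g-\varphi_J(g)+\frac CJ(1+g)\log(2+g)\Big)f\,\mathrm d\mu_0.$$
Averaging over $y$ and using (3.6) proves (4.1). ∎

### A.4. Proof of Proposition 4.2

As in Section 2.2, generate $y$ from $U\xi$ with $\xi\sim\sigma$. Let $\bar\ell(y\mid U)=\int\ell(y\mid U\xi)\,\sigma(\mathrm d\xi)$. For any positive conditional density $q(y\mid U)$, put $X=\log\big(\ell(y\mid U\xi)/q(y\mid U)\big)$. Then
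$$\mathcal U_J=\mathbb E[X\mid y,U]+\log(q/\bar\ell),\qquad\mathbb E[q/\bar\ell]=1.$$
The inequalities of Hölder and Jensen give, for every $\kappa>0$,
$$\mathbb E\,e^{\mathcal U_J/(\kappa+1)}\le\big(\mathbb E\,e^{X/\kappa}\big)^{\kappa/(\kappa+1)}.\tag{A.5}$$
For $q=\pi_y$, the variable $X$ has the law of $\iota$. The hypothesis on $\kappa$ thus implies $\mathbb E\,e^{\mathcal U_J/(2\kappa)}\le e$.

Write $s=\varphi_J(x)-\varphi_1(x)$. From $\log(1+2x)\le(1+2x)/2$ we get $1+2x\le4\Psi_J(s)+2$. By convexity and (A.2), $\Psi_J(s)\le6se^{2s/(J-1)}$. Hence, for $J-1\ge8\kappa$,
$$\Psi_J(s)-s\le s\big(\Psi_J'(s)-1\big)=s\,\frac{1+2x}{J-1}\le\frac CJ(s+s^2)e^{s/(4\kappa)}\le\frac{C\kappa^2}Je^{s/(2\kappa)}.$$
Taking expectations proves (4.2).

For (4.3), put $m=Nk$, $\beta=1/(m+1)$ and $w(y)=1+|y|^2/(m(1+R^2))$. Since $\eta_n$ is independent of $(u,p_n)$, we have $\mathbb E|y|^2\le N(R^2+k)$. Thus $\mathbb E\,w(y)\le2$.

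A beta integral and Stirling's formula give $\int_{\mathbb R^m}w^{-m}\le(C(1+R^2))^{m/2}$. Using $\ell\le1$ and Hölder's inequality,
$$\mathbb E\,e^{\beta\iota}\le\int\pi_y^{1-\beta}\le\Big(\int\pi_yw\Big)^{1-\beta}\Big(\int w^{-m}\Big)^\beta\le C_0(1+R),$$
with a universal $C_0\ge e$. By Jensen's inequality, every $\kappa\ge(m+1)\log(C_0(1+R))$ is admissible. ∎

### A.5. Proof of Theorem 6.1

*Statement 1.* Put $c=2K/d$. Then $\mathrm{EIG}=\frac d2\log(1+c)\in[K-K^2/d,K]$, and
$$\iota=\mathrm{EIG}+\frac{|y|^2}{2(1+c)}-\frac{|\eta|^2}2,\qquad\operatorname{Var}\iota=\frac{dc}{1+c}\le2K.$$
The function $z\mapsto z_+-\varphi_J(z_+)$ is nondecreasing and has a $(2/J)$-Lipschitz derivative. Its expectation at $\iota$ is therefore at most $K-\varphi_J(K)+2K/J$.

For the remainder in (4.1), use $\log(2+\iota_+)\le\log(2+K)+(2+\iota_+)/(2+K)$ and $\mathbb E\,\iota^2\le3K^2$. This gives the stated bound on $\mathcal R_J$.

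*Statement 2.* The covariance of $\mu'$ has rank at most $J$. By the Gaussian maximum-entropy bound [8], the EIG under $\mu'$ is at most
$$\tfrac12\log\det\big(I+c\operatorname{Cov}(\mu')\big)\le\tfrac J2\log\big(1+c\operatorname{trace}\operatorname{Cov}(\mu')/J\big).$$
Jensen's inequality bounds the expectation by $\varphi_J(K)$.

*Statement 3.* We have $\mathbb E\operatorname{trace}\operatorname{Cov}(\mu_U)=d$. Statements 1 and 2, together with (2.5) and Theorem 4.1, give
$$\mathrm{EIG}=\tfrac12\rho J+o(J),\qquad\mathrm{EIG}_J^{\rm LB}=\tfrac12J\log(1+\rho)+o(J).$$
This proves the first limit.

For the second, let $P$ be the orthogonal projection onto the range of $U$, which has rank $J$ almost surely. Apply (A.5) with $\kappa=(J-3)/2$ and with $q$ the density of $\mathcal N(0,I_d+\rho P)$. Then
$$X=\frac J2\log(1+\rho)+Y,\qquad Y=\frac{|\sqrt c\,U\xi+P\eta|^2}{2(1+\rho)}-\frac{|P\eta|^2}2.$$
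Here $U\xi$ is standard Gaussian in $\mathbb R^d$. Given $(U,\xi)$, the vector $P\eta$ is standard Gaussian in the range of $U$. Since $c=\rho J/d$, it follows that $Y/J\to0$ in probability.

The Cauchy–Schwarz inequality also gives $Y\le c|U\xi|^2/(2\rho)=J|U\xi|^2/(2d)$. Hence $e^{Y/\kappa}$ is bounded in $L^2$ for large $J$, and $\mathbb E\,e^{X/\kappa}\to1+\rho$. By (A.5),
$$\limsup\mathbb E\,e^{2\mathcal U_J/(J-1)}\le1+\rho.$$
Now (3.3) yields $\mathrm{EIG}_J^{\rm UB}\le\frac12\rho J+o(J)$. Together with (3.5), this proves the second limit. ∎
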